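# Signal Strength from the Responses Alone: Identification and Minimax Bounds for Monotone Links in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the signal strength $\gamma^2=\mathrm{Var}(X^\top\beta)$ in the model $Y=g(X^\top\beta)+\sigma e$. The link $g$ is known and nondecreasing, the covariates are Gaussian with unknown mean and covariance, and the noise is Gaussian with unknown variance. Sawaya, Uematsu and Imaizumi estimate $\gamma$ in any dimension from two moments of $Y$, assuming that these moments identify it. We determine how far this approach extends. The law of $Y$ identifies the mean and variance of $X^\top\beta$ and the noise level unless $g$ is affine or a single step. When these three parameters lie in a compact set, every locally Lipschitz non-affine link admits a $\sqrt n$-consistent estimator in every dimension $p$. Among normalized Lipschitz links at distance at least $\delta$ from the affine functions, the largest minimax risk for $p>n$ and unrestricted covariance is of order $\min\{1,\exp(\Theta(\delta^{-2}))/\sqrt n\}$. The number of moments needed for identification is $\Theta(\delta^{-2})$ in the worst case. Finally, if $\liminf p/n>1$ and the condition number of the covariance may diverge, however slowly, then ignoring the covariates is locally asymptotically minimax with the exact constant.

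## 1. Introduction

Let a covariate vector $X\in\mathbb R^p$ and a response $Y$ follow the generalized linear model (GLM)
$$
Y=g(X^\top\beta)+\sigma e,\qquad X\sim\mathcal N_p(\mu,\Sigma),\qquad e\sim\mathcal N(0,1),\tag{1}
$$
where $e$ is independent of $X$. The inverse link $g$, called the link below, is known and nondecreasing, while $\beta,\mu,\Sigma,\sigma$ are unknown. We observe $n$ independent copies of $(X,Y)$, and we are mainly concerned with $p>n$.

The target is the *signal strength* $\gamma^2=\beta^\top\Sigma\beta$. It enters the state evolution equations that calibrate confidence intervals when $p$ is proportional to $n$ [SC19, SUI23]. In the linear model with unrestricted covariance, it cannot be estimated consistently once $p$ is much larger than $n$ [VG18, KV18].

Sawaya, Uematsu and Imaizumi [SUI23] noticed that a nonlinear link can remove this obstacle. The law of $Y$ depends on $(\beta,\mu,\Sigma)$ only through the mean and variance of $X^\top\beta$. One may therefore discard the covariates and solve moment equations in $Y$. They assume that $\mu=0$ and that their equations have a unique solution, and they verify uniqueness for certain asymmetric links and for two explicit families.

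This leaves three questions. Which links can be handled from the responses alone? Can a fixed number of moments handle all of them? Is anything lost by discarding the covariates? We answer them as follows.

- **Identification.** Among all nondecreasing links, only affine functions and single steps fail to identify the parameters from the law of $Y$ (Theorem 1). No asymmetry, smoothness or moment condition is needed, and $\mu$ may be unknown.
- **Minimax rate.** On a compact parameter set, consider normalized Lipschitz links at distance at least $\delta$ from the affine functions. One estimator has error at most $\exp(C/\delta^2)/\sqrt n$ in every dimension. For $p>n$ and unrestricted $\Sigma$, an explicit smooth link shows that the exponent $\delta^{-2}$ is optimal (Theorems 2 and 3).
- **Number of moments.** For globally Lipschitz links in this class, order $\delta^{-2}$ moments always suffice and are sometimes necessary (Theorem 4). Hence no fixed number of moments is enough.
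- **Exact optimality.** Suppose that $\liminf p/n>1$ and that the condition number of $\Sigma$ may diverge. Then the local asymptotic minimax variance is the inverse Fisher information of $Y$ alone (Theorem 5). The lower bound covers other regular response distributions. For binary responses, it shows that the estimator of [SUI23] cannot be improved where their theory applies.

### 1.1. Related Works and Comparison

The parametric rate for $\gamma$ is available when $\Sigma$ is known or $p$ is sufficiently smaller than $n$; see [Dic14] for linear models and [CLM24] for GLMs. For the linear model with unknown $\Sigma$, Verzelen and Gassiat [VG18] rule out consistency when $p\ge n^{1+c}$. Kong and Valiant [KV18] give consistent estimators for well-conditioned $\Sigma$ and show that order $p$ samples are otherwise necessary. Lu [Lu26] determines a minimax rate slower than $n^{-1/2}$ for a linear functional when $p/n>1$ and $\Sigma$ is well-conditioned. These lower bounds concern the linear link.

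| Work | Covariance | Link | Estimation of $\gamma$ | Lower bound |
|---|---|---|---|---|
| [CLM24] | known, or $p<cn$ | smooth, monotone | $n^{-1/2}$ | |
| [KV18] | unknown, well-conditioned | linear, logistic | consistent | linear link |
| [SUI23] | arbitrary, any $p$ | identified by two moments, $\mu=0$ | $n^{-1/2}$ | |
| This paper | arbitrary, any $p$ | monotone, locally Lipschitz, non-affine | $n^{-1/2}$ in model (1) | Theorems 3–5 |

Deconvolution with an unknown noise level is studied in [Mat02, BM05], where identification comes from a signal that is less smooth than the noise. Nonlinearity of $g$ does not imply this, since $g(X^\top\beta)$ may itself have a Gaussian component. Schennach and Hu [SH13] also obtain identification from nonlinearity, but they observe a noisy copy of the regressor together with $Y$.

Our proofs borrow several ideas. A failure of identification leads to a nonlocal standing-wave equation. Uniqueness for equations of this kind is classical [EM93, Che97], and the passage to the inverse of the wave profile is used in [AB98]. The inverted equation is a continuum version of the paired-comparison equations of [Thu27, Zer29]. What we add is a quantitative estimate that is uniform over links and remains linear as the two parameter values merge. The resulting modulus has the same form as in Sapogov's stability theorem for Cramér's characterization of the normal law [Sap51].

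Our hard link uses the fact that fine periodic errors behave like independent noise [WK08]. Hiding the signal in a direction of small variance is a familiar device for linear models; compare [KV18].

### 1.2. Moment-Based Estimation: Centered Design Case

Let $\mu=0$ and $h_j(\gamma)=\mathbb E[g(\gamma Q)^j]$ with $Q\sim\mathcal N(0,1)$. The estimator of [SUI23] solves the sample version of
$$
\mathbb E Y^2=h_2(\gamma)+\sigma^2,\qquad \mathbb E Y^4-3(\mathbb E Y^2)^2=h_4(\gamma)-3h_2(\gamma)^2 .
$$
When $h_1$ is informative, the equation $\mathbb EY=h_1(\gamma)$ can replace the second one. For binary responses it is the only equation. Their Theorem 1 proves $\sqrt n$-consistency under their identification condition (A5) and a nonsingular Jacobian.

### 1.3. Notation

The variables $Q,Q'$ are independent standard normal, with density $\phi$ and distribution function $\Phi$. We write $\mathsf T_tf(y)=\mathbb Ef(y+\sqrt t\,Q)$. For a distribution function $F$, the quantile function is $F^{-1}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\Theta$, $R$ and $M$ defined below, and so do the constants in $\asymp$.

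## 2. Preliminary

### 2.1. Model and Class of Links

The index $U=X^\top\beta$ has law $\mathcal N(\alpha,\gamma^2)$ with $\alpha=\mu^\top\beta$. Put $\theta=(\alpha,\gamma,\sigma)$. The law $P_\theta$ of $Y$ has distribution function
$$
H_\theta(y)=\mathbb E\,\Phi\!\left(\frac{y-g(\alpha+\gamma Q)}{\sigma}\right).
$$
We fix a box $\Theta=[-\bar\alpha,\bar\alpha]\times[\underline\gamma,\bar\gamma]\times[\underline\sigma,\bar\sigma]$ with $\bar\alpha\ge0$, $0<\underline\gamma<\bar\gamma$ and $0<\underline\sigma<\bar\sigma$. The choice $\bar\alpha=0$ covers centered designs.

We also fix $R\ge1$ and $M\ge2$, and measure nonlinearity by
$$
\Delta(g)=\inf_{b_0,b_1\in\mathbb R}\int_{-R}^R|g(x)-b_0-b_1x|\,dx .
$$

**Assumption 1.** For $\delta\in(0,1]$, the class $\mathcal G_\delta$ consists of the functions $g:\mathbb R\to\mathbb R$ such that:

- (B1) $g$ is nondecreasing;
- (B2) $g$ is $M$-Lipschitz on $[-R,R]$, and $g(R)-g(-R)\ge1/M$;
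- (B3) $\Delta(g)\ge\delta$.

Outside $[-R,R]$, only monotonicity is required. Every nondecreasing, locally Lipschitz, non-affine link belongs to $\mathcal G_\delta$ for some $R,M,\delta$.

### 2.2. Our Goal

We study the minimax risk
$$
\mathfrak R_{n,p}(g)=\inf_{\hat\gamma}\ \sup_{(\beta,\mu,\Sigma,\sigma):\ \theta\in\Theta,\ \Sigma\succ0}\mathbb E|\hat\gamma-\gamma| .
$$
The infimum is over all estimators based on both the design matrix $\mathbf X$ and the response vector $\mathbf Y$.

## 3. Method

### 3.1. Minimum Distance Estimator

Let $\mathbb H_n$ be the empirical distribution function of $Y_1,\dots,Y_n$. Following the minimum distance principle [Wol57], take a measurable minimizer
$$
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\|\mathbb H_n-H_\theta\|_\infty .\tag{2}
$$
This is an optimization in at most three variables, whatever the value of $p$.

### 3.2. One-Step Correction

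Let $\dot\ell_\theta$ and $I(\theta)$ be the score and Fisher information of $P_\theta$, with the coordinate $\alpha$ omitted if $\bar\alpha=0$. Round $\hat\theta$ to a point $\bar\theta$ of a grid with mesh $n^{-1/2}$, and set
$$
\tilde\theta=\bar\theta+I(\bar\theta)^{-1}\,\frac1n\sum_{i=1}^n\dot\ell_{\bar\theta}(Y_i).\tag{3}
$$
Both constructions are standard. The work lies in showing that $\theta\mapsto P_\theta$ has a Lipschitz inverse.

## 4. Theory

### 4.1. Identification

Call $g$ a *single step* if it is constant on $(-\infty,x_*)$ and on $(x_*,\infty)$ for some $x_*$.

**Theorem 1.** *Let $g:\mathbb R\to\mathbb R$ be nondecreasing. The map $\theta\mapsto P_\theta$ is injective on $\mathbb R\times(0,\infty)^2$ if and only if $g$ is neither affine nor a single step.*

The proof rests on the operator
$$
\mathsf A_\tau k(q)=\mathbb E\,\Phi\!\left(\frac{k(q)-k(Q)}{\tau}\right),\qquad \tau>0.\tag{4}
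$$
It gives the probability that a player of strength $k(q)$ beats a random opponent in a noisy comparison. If two parameter values with different noise levels give the same law, then a rescaled link $k$ solves $\mathsf A_\tau k(q)=\Phi(\rho q)$ for some $\rho<1$. A linear function solves this equation. Winning probabilities determine strengths up to an additive constant, so every solution is affine.

### 4.2. Minimax Rate

The next theorem is the main technical result.

**Theorem 2.** *For all $\delta\in(0,1]$, $g\in\mathcal G_\delta$ and $\theta_1,\theta_2\in\Theta$,*
$$
\|\theta_1-\theta_2\|\le \exp(C/\delta^2)\,\|H_{\theta_1}-H_{\theta_2}\|_\infty .\tag{5}
$$
*Consequently, for all $n,p$ and all models (1) with $\theta\in\Theta$, the estimator (2) satisfies*
$$
\mathbb P\left(\|\hat\theta-\theta\|>\exp(C/\delta^2)\,x/\sqrt n\right)\le2\exp(-x^2/2),\qquad x>0 .
$$

The exponential factor is unavoidable, even for estimators that use the covariates.

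**Theorem 3.** *There is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and $p>n\ge1$,*
$$
c\min\left\{1,\frac{\exp(c/\delta^2)}{\sqrt n}\right\}\le\sup_{g\in\mathcal G_\delta}\mathfrak R_{n,p}(g)\le C\min\left\{1,\frac{\exp(C/\delta^2)}{\sqrt n}\right\}.
$$
*The lower bound holds with centered designs and the link*
$$
g_\omega(x)=x+\frac{\sin(\omega x)}{2\omega},\qquad \omega\asymp1/\delta .\tag{6}
$$
*Moreover, if $g$ is affine, then $\inf_{p>n\ge1}\mathfrak R_{n,p}(g)>0$.*

Thus, for $p>n$ and a fixed nondecreasing, locally Lipschitz link, there are two cases. If the link is affine, uniform consistency is impossible. Otherwise the rate $n^{-1/2}$ is attained.

For links that vary with $n$, the critical amount of nonlinearity is $(\log n)^{-1/2}$. If $\delta\sqrt{\log n}\to\infty$, every link in $\mathcal G_\delta$ has risk at most $n^{-1/2+o(1)}$. If $\delta\le c/\sqrt{\log n}$, some link in the class has risk bounded away from zero.

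### 4.3. Number of Moments

**Theorem 4.**

*(i) If $g\in\mathcal G_\delta$ is $M$-Lipschitz on $\mathbb R$ and $m\ge C\delta^{-2}$, then the first $m$ moments of $Y$ determine $\theta\in\Theta$.*

*(ii) There are $\theta_1,\theta_2\in\Theta$, with $\alpha_1=\alpha_2=0$ and $\gamma_1\ne\gamma_2$, that have the following property. For every sufficiently small $\delta$, there is a smooth $g\in\mathcal G_\delta$, with $1/4\le g'\le2$ and bounded $g''$, for which $P_{\theta_1}$ and $P_{\theta_2}$ share their first $\lfloor c\delta^{-2}\rfloor$ moments.*

The links in (ii) satisfy the smoothness condition (A2) of [SUI23], but violate their condition (A5) for small $\delta$. Adding a fixed number of moment equations does not repair this. The estimator (2) is $\sqrt n$-consistent for each of these links.

### 4.4. Asymptotic Optimality of Ignoring the Covariates

In this subsection, the law of $Y$ given $X$ may be any distribution that depends on $X$ only through $U$. Let $\theta$ collect the free parameters of the law of $(U,Y)$, one of which is $\gamma$.

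We assume that the law of $(U,Y)$ is differentiable in quadratic mean at an interior point $\theta_0$. This holds for model (1), because $(U,Y-g(U))$ is Gaussian. It also holds whenever the law of $Y$ given $U$ is known, as in binary and Poisson regression.

Let $I$ be the Fisher information of $Y$ alone at $\theta_0$, and put
$$
V_*=\lim_{\epsilon\downarrow0}\big[(I+\epsilon\,\mathrm{Id})^{-1}\big]_{\gamma\gamma}\in(0,\infty].
$$

**Theorem 5.** *Suppose that $\liminf p/n>1$ and $\Lambda_n\to\infty$. Every sequence of estimators $\hat\gamma(\mathbf X,\mathbf Y)$ satisfies*
$$
\lim_{A\to\infty}\liminf_{n\to\infty}\ \sup\ \mathbb E\min\{A,\ n(\hat\gamma-\gamma)^2\}\ \ge\ V_*,\tag{7}
$$
*where the supremum is over Gaussian designs and coefficients with $\|\theta-\theta_0\|\le A/\sqrt n$ and $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\Lambda_n$. In each of the following cases, $V_*$ is finite and equality holds.*

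*(i) The model is (1), the link is nondecreasing, locally Lipschitz and non-affine, $\theta_0$ is in the relative interior of $\Theta$, and the estimator is (3).*

*(ii) The response is $\mathrm{Bernoulli}(g(U))$, $\alpha=0$ is known, and the estimator is the first-moment estimator of [SUI23], under the conditions of their Theorem 1, including $h_1'(\gamma_0)\ne0$.*

For binary responses with $\alpha=0$ and $0<h_1<1$, we have $V_*=h_1(1-h_1)/(h_1')^2$ at $\gamma_0$. Hence, over this class of designs, the condition $h_1'(\gamma_0)\ne0$ of [SUI23] is necessary for any estimator to have finite local asymptotic risk.

## 5. Examples

Neither monotonicity nor Gaussian noise can be dropped from Theorem 1. In both examples below, two values of $\gamma$ give the same law of $Y$. By Lemma 2, uniformly consistent estimation is then impossible for $p>n$ on any box containing both parameter values.

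**Example 1 (a non-monotone link).** Let $g(x)=\Phi(x)-\Phi(x/2)$. For every bounded continuous $f$,
$$
\mathbb Ef(g(Q))-\mathbb Ef(g(2Q))=\int f(g(x))\,g'(x)\,dx=0,
$$
because $g(\pm\infty)=0$. So $\gamma=1$ and $\gamma=2$ give the same law.

**Example 2 (Laplace noise).** Let $e$ have density $\exp(-|x|)/2$. Define
$$
B(x)=4\Phi(x/2)-\Phi(x),\quad W(x)=2\int_{-\infty}^x\{\Phi(v/2)-\Phi(v)\}B'(v)\,dv,\quad g(x)=\int_0^x\frac{B'(v)}{\sqrt{W(v)}}\,dv .
$$
Here $B'>0$. The integrand defining $W$ is odd and positive on $(-\infty,0)$, so $W$ is even and positive. Since $W(x)\sim4\Phi(x/2)^2$ as $x\to-\infty$, we have $g'(x)\sim|x|/2$. Thus $g$ is a smooth, increasing, non-affine bijection of $\mathbb R$.

The distribution functions of $g(2Q)$ and $g(Q)$ are $F_1=\Phi(g^{-1}/2)$ and $F_2=\Phi(g^{-1})$. Differentiating gives $(4F_1-F_2)'=\sqrt{W\circ g^{-1}}$, and then $(4F_1-F_2)''=F_1-F_2$. Their characteristic functions therefore satisfy
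$$
\frac{\varphi_1(\xi)}{1+\xi^2}=\frac{\varphi_2(\xi)}{1+4\xi^2}.
$$
Hence $g(2Q)+e$ and $g(Q)+2e$ have the same law.

## 6. Conclusion

For Gaussian design and noise, the response-only approach of [SUI23] extends to every monotone, locally Lipschitz link except the affine ones. When $p>n$ and the covariance is unrestricted, no use of the covariates lowers the minimax risk.

Two quantitative questions remain open. The constants in the exponents of Theorem 3 do not match. Also, the links (6) have $\|g''\|_\infty\asymp1/\delta$. Under a fixed bound on $g''$, the same proof with amplitude of order $\omega^{-2}$ gives a lower bound with the factor $\exp(c/\delta)$, and we do not know whether this is sharp.

## Appendix A. Supporting Information

### A.1. Standard Results

- **(F1)** [Mas90] For an i.i.d. sample from $H$, we have $\mathbb P(\|\mathbb H_n-H\|_\infty>x)\le2\exp(-2nx^2)$.
- **(F2)** [San15, Chapter 2] If $V\sim F$, $V'\sim G$ and $\nu\ge1$, then $\int_0^1|F^{-1}-G^{-1}|^\nu\le\mathbb E|V-V'|^\nu$ for every coupling.
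- **(F3)** [DS01] For $N\ge n$, the smallest singular value of an $n\times N$ standard Gaussian matrix is at least $\sqrt N-\sqrt n-x$ with probability at least $1-\exp(-x^2/2)$.
- **(F4)** [LY88] If a model is differentiable in quadratic mean, so is the law of any statistic. Its score is the conditional expectation of the original score.
- **(F5)** [vdV98, Theorem 8.11] In an i.i.d. model that is differentiable in quadratic mean with nonsingular information $J$, the local asymptotic minimax risk for a bowl-shaped loss is at least the expected loss under $\mathcal N(0,J^{-1})$.
- **(F6)** [BKRW93, Sections 2.1 and 2.5] Suppose that the density is continuously differentiable in $\theta$ and that $I(\theta)$ is continuous and nonsingular. If the initial estimator is $\sqrt n$-consistent, then (3) is asymptotically linear with influence function $I(\theta)^{-1}\dot\ell_\theta$. By Le Cam's third lemma, any estimator with this influence function has normalized error converging to $\mathcal N(0,I(\theta)^{-1})$ along all parameter sequences $\theta+O(n^{-1/2})$.

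### A.2. Comparison of Two Parameter Values

Let $g$ be nondecreasing, and order $\theta_1,\theta_2$ so that $\sigma_1\le\sigma_2$. Put
$$
t=\tau^2=\sigma_2^2-\sigma_1^2,\qquad a=\frac{\alpha_2-\alpha_1}{\gamma_1},\qquad \rho=\frac{\gamma_2}{\gamma_1}.
$$
Let $F_i$ be the distribution function of $g(\alpha_i+\gamma_iQ)$, and let $u(y)=\sup\{x:g(x)\le y\}\in[-\infty,\infty]$. Then
$$
F_i(y)=\Phi\!\left(\frac{u(y)-\alpha_i}{\gamma_i}\right),\qquad H_{\theta_1}-H_{\theta_2}=\mathsf T_{\sigma_1^2}(F_1-\mathsf T_tF_2).\tag{8}
$$
In particular, $F_2=S\circ F_1$, where $S:[0,1]\to[0,1]$ is defined by $S(\Phi(z))=\Phi((z-a)/\rho)$. The map $S$ does not depend on $g$.

We also use an identity. Let $G$ be a continuous distribution function, let $V,V'\sim G$ be independent, and let $t>0$. The function $\Phi((V-V')/\tau)-\mathbf 1\{V'\le V\}$ is antisymmetric off the diagonal. Hence, for $y_0\in[-\infty,\infty)$,
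$$
\int_{y_0}^\infty(\mathsf T_tG-G)\,dG=-\mathbb E\left[\Phi\!\left(\frac{V'-V}{\tau}\right);\ V'\le y_0<V\right].\tag{9}
$$
The right side is zero for $y_0=-\infty$ and strictly negative if $0<G(y_0)<1$.

## Appendix B. Proofs of Main Results

### Proof of Theorem 1

If $g$ is affine with slope $b$, then $P_\theta$ depends only on $\alpha$ and $b^2\gamma^2+\sigma^2$. If $g$ is a single step at $x_*$, then $P_\theta$ depends only on $(x_*-\alpha)/\gamma$ and $\sigma$. Injectivity fails in both cases.

Conversely, suppose that $P_{\theta_1}=P_{\theta_2}$ with $\theta_1\ne\theta_2$. Gaussian convolution is injective on probability laws, so (8) gives $F_1=\mathsf T_tF_2$.

*Case $t=0$.* The functions $(x-\alpha_i)/\gamma_i$ agree at no more than one point. By (8), $u$ takes at most one finite value $x_*$. Whenever $g(x)<g(x')$, we have $u(g(x))\in[x,x']$, and hence $x\le x_*\le x'$. So $g$ is a single step, possibly constant.

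*Case $t>0$.* Now $F_1$ is continuous and strictly increasing. By (8), $u$ is an increasing homeomorphism of $\mathbb R$, and $g=u^{-1}$. For $k(q)=g(\alpha_2+\gamma_2q)$, we obtain
$$
F_2(k(q))=\Phi(q),\qquad \mathsf A_\tau k(q)=\mathsf T_tF_2(k(q))=F_1(k(q))=\Phi(a+\rho q).
$$
Apply (9) to $F_2$. The choice $y_0=-\infty$ gives $\mathbb E\Phi(a+\rho Q)=1/2$, so $a=0$. The choice $y_0=k(0)$ gives $\mathbb E[\Phi(\rho Q)-\Phi(Q);Q>0]<0$, so $\rho<1$.

Put $s=\tau\rho/\sqrt{1-\rho^2}$, so that $s/\sqrt{s^2+\tau^2}=\rho$. Lemma 1 applies with $\mathcal R=0$ and arbitrarily large $B$. It shows that the continuous function $k$ is affine, and hence so is $g$. ∎

### Proof of Theorem 2

Let $\theta_1\ne\theta_2$ and $d=|a|+|1-\rho|$. Then $\|\theta_1-\theta_2\|\asymp d+t$ and $\|F_1-F_2\|_\infty\le Cd$.

Fix an even Schwartz probability density $K$ whose Fourier transform is supported in $[-1,1]$. For $h\in(0,1]$, put $K_h=K(\cdot/h)/h$ and
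$$
G_i=K_h*F_i,\qquad \zeta=G_1-\mathsf T_tG_2 .
$$
Since $K$ is analytic, each $G_i$ is a smooth, strictly increasing distribution function.

By (8), $\zeta=L_h*(H_{\theta_1}-H_{\theta_2})$, where $\hat L_h(\xi)=\hat K(h\xi)\exp(\sigma_1^2\xi^2/2)$. Applying $\|f\|_1\le C(\|\hat f\|_2+\|(\hat f)'\|_2)$ to $L_h$ and $L_h'$ gives
$$
\|\zeta\|_\infty+\|\zeta'\|_\infty\le\eta:=\exp(C_0/h^2)\,\|H_{\theta_1}-H_{\theta_2}\|_\infty .
$$
We will find constants $h_0\le1$ and $C_1$ such that
$$
h\le h_0\ \text{ and }\ \eta\le h(d+t)\quad\Longrightarrow\quad\Delta(g)\le C_1h .\tag{10}
$$
This suffices. For $h=\delta\min\{h_0,1/(2C_1)\}$, the conclusion of (10) contradicts (B3). Thus $\eta>h(d+t)$, which yields (5). The probability bound follows from (F1) and $\|H_{\hat\theta}-H_\theta\|_\infty\le2\|\mathbb H_n-H_\theta\|_\infty$.

Assume now the hypothesis of (10), with $h_0$ sufficiently small.

**Step 1: $d\asymp t$.** We first show that $d\le Ct$, and may assume $d>0$. The affine function $l(x)=(x-\alpha_1)/\gamma_1-(x-\alpha_2)/\gamma_2$ has a coefficient vector of norm comparable to $d$. For a small constant $c'$, the set $\{x\in[-R,R]:|l(x)|<c'd\}$ is therefore empty or an interval of length at most $1/(3M^2)$. By (B2), there is $[x_0,x_1]\subset[-R,R]$ on which $|l|\ge c'd$ and for which $g(x_1)-g(x_0)\ge1/(3M)$.

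For $y\in(g(x_0),g(x_1))$, we have $u(y)\in[x_0,x_1]$. Hence $F_1-F_2$ has constant sign and modulus at least $cd$ on this interval. Take a smooth probability density $f$ supported there, with $\|f'\|_1+\|f''\|_1\le C$. Then
$$
\begin{aligned}
cd\le\Big|\int f\,(F_1-F_2)\Big|&\le\Big|\int f\,(G_1-G_2)\Big|+Cd\,\|K_h*f-f\|_1\\
&\le\eta+\|\mathsf T_tf-f\|_1+Chd\ \le\ Ct+Chd .
\end{aligned}
$$
Thus $d\le Ct$. In particular, $t>0$.

For the reverse inequality, note that $\|\mathsf T_tG_2-G_2\|_\infty\le\eta+Cd$. Telescoping gives $\|\mathsf T_{jt}G_2-G_2\|_\infty\le j(\eta+Cd)$. By (B2), $G_2$ gives mass at least $c$ to some interval of length $C$. The distribution $\mathsf T_{jt}G_2$ gives that interval mass at most $C/\sqrt{jt}$. Taking $j=\lceil C'/t\rceil$ with $C'$ large yields $t\le C(\eta+d)$, and hence $t\le Cd$.

From now on, $d\asymp t$ and $\eta\le Cht$.

**Step 2: $G_1$ has a bounded density.** Put $D=G_1-G_2$, so that $\|D\|_\infty\le Ct$ and $G_1=\mathsf T_tG_1-\mathsf T_tD+\zeta$. Iterating $j=\lceil1/t\rceil$ times gives
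$$
G_1=\mathsf T_{jt}G_1-\sum_{i=1}^j\mathsf T_{it}D+\sum_{i=0}^{j-1}\mathsf T_{it}\zeta .
$$
Since $\|(\mathsf T_vf)'\|_\infty\le v^{-1/2}\|f\|_\infty$, we conclude that
$$
\|G_1'\|_\infty\le(jt)^{-1/2}+Ct\sum_{i=1}^j(it)^{-1/2}+j\eta\le C.\tag{11}
$$

**Step 3: smoothing almost commutes with $S$.** Put $r=G_2-S\circ G_1$. We claim that
$$
\|r\|_1\le Cht.\tag{12}
$$
Let $\psi(x)=S(x)-x$. The mean value theorem in $(a,\rho)$ gives
$$
|\psi'(\Phi(z))|\,\phi(z)=\big|\rho^{-1}\phi((z-a)/\rho)-\phi(z)\big|\le Cd\exp(-cz^2).
$$
Hence $\|\psi'\|_{L^\nu(0,1)}\le Ct$ for some $\nu>1$ depending only on $\Theta$. Let $\nu'$ be the conjugate exponent. The law $G_1$ arises from $F_1$ by adding $h$ times a variable with density $K$. So (F2) gives
$$
\|F_1^{-1}-G_1^{-1}\|_{L^{\nu'}(0,1)}\le Ch.\tag{13}
$$
Using $F_2=S\circ F_1$, write
$$
r=\{K_h*(\psi\circ F_1)-\psi\circ F_1\}+\{\psi\circ F_1-\psi\circ G_1\}.
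$$
The total variation of $\psi\circ F_1$ is at most $\|\psi'\|_{L^1}\le Ct$. So the first term has $L^1$ norm at most $Cht$. By Fubini's theorem, the second has $L^1$ norm at most $\int_0^1|\psi'|\,|F_1^{-1}-G_1^{-1}|$. Hölder's inequality and (13) bound this by $Cht$, which proves (12).

**Step 4: $|a|\le Cht$ and $1-\rho\asymp t$.** We have both $D=-\psi\circ G_1-r$ and $D=\mathsf T_tG_2-G_2+\zeta$. Moreover, $dG_2=dG_1-dD$ gives
$$
\int_{y_0}^\infty D\,dG_2=\int_{y_0}^\infty D\,dG_1+\tfrac12D(y_0)^2 .
$$
Combining these facts with (11) and (12), we get
$$
\int_{y_0}^\infty(\mathsf T_tG_2-G_2)\,dG_2=-\int_{G_1(y_0)}^1\psi+\tfrac12D(y_0)^2+O(ht).\tag{14}
$$
For $y_0=-\infty$, the left side vanishes by (9). Since $\int_0^1\psi=\Phi(-a/\sqrt{1+\rho^2})-1/2$, it follows that $|a|\le Cht$. By Step 1, $|1-\rho|\asymp t$.

Next let $y_0$ be the median of $G_1$. Then (9) and (14) give $-\int_{1/2}^1\psi\le Cht$. If $\rho>1$, however, then
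$$
-\int_{1/2}^1\psi=\int_0^\infty\{\Phi(z)-\Phi((z-a)/\rho)\}\,\phi(z)\,dz\ge c(\rho-1)-C|a|\ge ct,
$$
which is impossible for small $h$. Hence $\rho<1$ and $1-\rho\asymp t$. Maximizing the ratio of the two normal densities now gives
$$
\sup S'=\rho^{-1}\exp\left(\frac{a^2}{2(1-\rho^2)}\right)\le C.\tag{15}
$$

**Step 5: the link is almost affine.** By (11) and (15), the distribution function $\tilde G=S\circ G_1$ has density at most $C$. It is the law of $k(Q)$, where $k(q)=G_1^{-1}(\Phi(a+\rho q))$.

We have $\mathsf A_\tau k=(\mathsf T_t\tilde G)\circ k$ and $\mathsf T_t\tilde G=G_1-\zeta-\mathsf T_tr$. Therefore
$$
\mathbb E|\mathsf A_\tau k(Q)-\Phi(\rho Q)|\le|a|+\eta+\int|\mathsf T_tr|\,d\tilde G\le Ch\tau^2 .
$$
By Step 4, $s=\tau\rho/\sqrt{1-\rho^2}$ is at most $C$. Choose a constant $B\ge\max\{1,s,\tau\}$ with $[-R,R]\subset\alpha_2+\gamma_2[-B,B]$. Lemma 1 provides $b$ such that
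$$
\int_{-B}^B\min\{1,|k(q)-sq-b|\}\,dq\le Ch .
$$
For almost every $q$, we have $g(\alpha_2+\gamma_2q)=F_1^{-1}(\Phi(a+\rho q))$. By (13), this function is within $Ch$ of $k$ in $L^1(-B,B)$. Hence an affine function $l_0$ with slope $s/\gamma_2\le C$ satisfies $\int_{-R}^R\min\{1,|g-l_0|\}\le Ch$.

For small $h$, it follows that $|g-l_0|<1$ at some point of $[-R,R]$. By (B2), $|g-l_0|\le C$ on the whole interval. Removing the truncation thus costs only a constant factor, and $\Delta(g)\le C_1h$. This proves (10). ∎

### Proof of Theorem 3

The upper bound follows by integrating the tail bound in Theorem 2.

For the lower bound, take $\omega=c/\delta$. By Lemma 3, $g_\omega\in\mathcal G_\delta$. In the notation of that lemma, choose $\lambda,\lambda'\in\mathcal L$ with
$$
|\lambda-\lambda'|=\min\left\{|\mathcal L|,\ \frac{\exp(c_*\omega^2/2)}{2\sqrt n}\right\}.
$$
The two laws of $\mathbf Y$ have Kullback–Leibler divergence at most $1/4$, and hence total variation distance below $1/2$. Their values of $\gamma$ differ by at least $c|\lambda-\lambda'|$. By Le Cam's two-point bound, every estimator based on $\mathbf Y$ has maximal risk at least $c|\lambda-\lambda'|$. Lemma 2 extends this bound to all estimators.

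If $g$ is affine with slope $b$, then $\Theta$ contains two points with $\alpha=0$, different values of $\gamma$, and the same value of $b^2\gamma^2+\sigma^2$. They give the same law of $\mathbf Y$, and Lemma 2 applies again. ∎

### Proof of Theorem 4

**(i)** Shifting $Y$ preserves equality of the first $m$ moments, so assume that $g(0)=0$. Let $\nu=P_{\theta_1}-P_{\theta_2}$ and $\varrho=\|\theta_1-\theta_2\|$. The score of the model for $(U,Y)$ has a bounded second moment on $\Theta$. Integrating along the segment from $\theta_1$ to $\theta_2$ and using the Cauchy–Schwarz inequality gives, for $j\ge1$,
$$
\int|y|^j\,d|\nu|\le C\varrho\sup_{\theta\in\Theta}(\mathbb E_\theta Y^{2j})^{1/2}\le\varrho\,(C\sqrt j)^j .
$$
If the first $m$ moments agree, Taylor's formula yields $|\hat\nu(\xi)|\le\varrho\,(C|\xi|/\sqrt m)^{m+1}$.

Also, $\hat P_\theta(\xi)=\exp(-\sigma^2\xi^2/2)\,\mathbb E\exp(\mathrm i\xi g(U))$. The last factor is Lipschitz in $(\alpha,\gamma)$ uniformly in $\xi$, because the law of $U$ is Lipschitz in total variation. So $|\hat\nu(\xi)|\le C\varrho\exp(-c\xi^2)$.

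Splitting the inversion integral at $|\xi|=c\sqrt m$, we obtain
$$
\|H_{\theta_1}-H_{\theta_2}\|_\infty\le\int\frac{|\hat\nu(\xi)|}{|\xi|}\,d\xi\le C\varrho\exp(-cm).
$$
For $m\ge C\delta^{-2}$, this is compatible with (5) only if $\varrho=0$.

**(ii)** The link $g_\omega$ matches the moments up to an exponentially small error. We remove this error by a perturbation far in the tail.

Fix two points $\theta_1,\theta_2$ on the curve of Lemma 3, with $\gamma_1>\gamma_2$. Let $m$ be large, $N=\sqrt m$ and $\omega=\Omega N$. The constant $\Omega\ge1$ is chosen last, and the constants before that choice do not depend on it.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals one on $[1/3,2/3]$. Put $\chi=\chi_0(\cdot-T)$ with $T\ge2$. For a polynomial $w$ of degree less than $m$, let $\|w\|$ be the Euclidean norm of its coefficients, and define
$$
g^w=g_\omega+N\,(\chi w)(g_\omega/N).
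$$
Let $D(w)\in\mathbb R^m$ have coordinates $\mathbb E_{\theta_1}(Y/N)^j-\mathbb E_{\theta_2}(Y/N)^j$, for $1\le j\le m$, under the link $g^w$. Let $J$ be the Jacobian of $D$ at $w=0$.

We need two elementary facts about such polynomials. First,
$$
\sup_{[T,T+1]}(|w|+|w'|)\le(CT)^m\|w\|,\qquad\int\chi w^2\ge(CT)^{-2m}\|w\|^2 .\tag{16}
$$
For the second inequality, expand $w$ in the orthonormal Legendre polynomials of $[T+1/3,T+2/3]$, whose coefficient norms are at most $(CT)^m$.

Second, the map $w\mapsto\mathbb Ew(\cdot+\sigma_iQ/N)$ has inverse $w\mapsto\mathbb Ew(\cdot+\mathrm i\sigma_iQ/N)$. Both have norm at most $C^m$, because $\mathbb E(1+\sigma_i|Q|/N)^m\le\mathbb E\exp(\sigma_iN|Q|)\le C^m$.

*Bound on $J^{-1}$.* Given a unit vector $b\in\mathbb R^m$, put $\psi(z)=\sum_{j=1}^mb_jz^j$ and $w_i=\mathbb E\psi'(\cdot+\sigma_iQ/N)$. Then $C^{-m}\le\|w_i\|\le C^m$. If $f_i$ is the density of $g_\omega(\gamma_iQ)/N$, then
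$$
b^\top Jw=\int\chi\, w\,(w_1f_1-w_2f_2).
$$
We have $|g_\omega(x)-x|\le1$ and $1/2\le g_\omega'\le3/2$. So, on $[T,T+1]$,
$$
f_1\ge c\exp\left(-\frac{m(T+2)^2}{2\gamma_1^2}\right),\qquad f_2\le CN\exp\left(-\frac{m(T-1)^2}{2\gamma_2^2}\right).
$$
Taking $w=w_1$ and using (16), we get
$$
b^\top Jw_1\ge(CT)^{-2m}\exp\left(-\frac{m(T+2)^2}{2\gamma_1^2}\right)-(CT)^{2m}\exp\left(-\frac{m(T-1)^2}{2\gamma_2^2}\right).
$$
Since $\gamma_1>\gamma_2$, we can fix a constant $T$ for which the second term is at most half the first, for every $m$. Then $\|J^\top b\|\ge C^{-m}$ for all unit $b$, and so $\|J^{-1}\|\le C^m$.

*Solving $D(w)=0$.* On a ball $\|w\|\le C^{-m}$, (16) gives $|\chi w|\le1$ and $|(\chi w)'|\le1/4$. On this ball, $\mathbb E_{\theta_i}(1+|Y|/N)^{2m}\le C^m$. Hence the second derivative of $D$ has norm at most $C^m$ there. Lemma 3 and the Cauchy–Schwarz inequality give $\|D(0)\|\le C^m\exp(-c\Omega^2m)$.

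Now choose $\Omega$ large. The map $w\mapsto w-J^{-1}D(w)$ then has Lipschitz constant at most $1/2$ on the ball of radius $2\|J^{-1}\|\,\|D(0)\|\le C^{-m}$, and it maps this ball into itself. Its fixed point satisfies $D(w)=0$.

The resulting link is smooth, has bounded second derivative, and satisfies $3/8\le(g^w)'\le15/8$. For large $m$, it equals $g_\omega$ on $[-R,R]$. So $\Delta(g^w)\ge c/\sqrt m$ by Lemma 3. Taking $m=\lfloor c\delta^{-2}\rfloor$ completes the proof. ∎

### Proof of Theorem 5

**Lower bound.** Fix a small $\epsilon>0$, and use the design (18) from Lemma 2, with $b\sim\mathcal N(0,\mathrm{Id}/(p-1))$. With probability tending to one, $\|b\|\le2$. In that case $\Sigma$ has condition number at most $81/(\epsilon\gamma)^2$, which is eventually below $\Lambda_n$. Since the loss is bounded, it suffices to bound the risk averaged over $b$.

By (F3), there is $\lambda_0>0$, independent of $\epsilon$, such that $\Gamma=\mathbf Z\mathbf Z^\top/(p-1)\succeq\lambda_0\mathrm{Id}$ with probability tending to one. Given $(\mathbf Z,\mathbf U,\mathbf Y)$, the last column of $\mathbf X$ has law $\mathcal N(\epsilon\mathbf U,\Gamma)$. On this event, the column can be generated by adding $\mathcal N(0,\Gamma-\lambda_0\mathrm{Id})$ noise to the vector with coordinates
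$$
W_i=\epsilon U_i+\sqrt{\lambda_0}\,Q_i,
$$
where the $Q_i$ are independent standard normal variables. Thus, up to $o(1)$ in total variation, $(\mathbf X,\mathbf Y)$ can be simulated from the i.i.d. pairs $(Y_i,W_i)$ without knowledge of $\theta$.

Let $\dot s$ be the score of $(U,Y)$ at $\theta_0$. By (F4), the law of $(Y,W)$ is differentiable in quadratic mean with score $\mathbb E[\dot s\mid Y,W]$. Let $I_\epsilon$ be its information. We claim that $I_\epsilon\to I$ as $\epsilon\to0$.

Let $f(U,Y)$ be bounded with $\mathbb E[f\mid Y]=0$, and put $\bar f(Y,W)=\mathbb E[f\mid Y,W]$. The expectation of $f\bar f$ vanishes if $W$ is replaced by an independent $\mathcal N(0,\lambda_0)$ variable. This replacement changes the joint law by at most $\epsilon\,\mathbb E|U|/\sqrt{\lambda_0}$ in total variation. Therefore
$$
\mathbb E\bar f^2=\mathbb E[f\bar f]\le2\|f\|_\infty^2\,\epsilon\,\mathbb E|U|/\sqrt{\lambda_0}\to0 .
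$$
Each coordinate of $\dot s-\mathbb E[\dot s\mid Y]$ is an $L^2$ limit of such functions, which proves the claim.

Attach to each pair $(Y_i,W_i)$ an independent uniform variable, which supplies the randomness for the simulation, and an independent $\mathcal N(\sqrt\epsilon\,\theta,\mathrm{Id})$ vector. The enlarged model has nonsingular information $I_\epsilon+\epsilon\,\mathrm{Id}$. By (F5), the left side of (7) is at least $[(I_\epsilon+\epsilon\,\mathrm{Id})^{-1}]_{\gamma\gamma}$. For every $\epsilon'>0$, we have $I_\epsilon+\epsilon\,\mathrm{Id}\preceq I+\epsilon'\mathrm{Id}$ once $\epsilon$ is small. This proves (7).

**Attainment in (i).** The joint density of $(U,Y)$ is
$$
q_\theta(u,y)=\frac1{\gamma\sigma}\,\phi\!\left(\frac{u-\alpha}{\gamma}\right)\phi\!\left(\frac{y-g(u)}{\sigma}\right).
$$
By dominated convergence, $p_\theta(y)=\int q_\theta(u,y)\,du$ is positive and continuously differentiable in $\theta$. Moreover,
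$$
\frac{\|\nabla p_\theta\|^2}{p_\theta}\le\int\frac{\|\nabla q_\theta\|^2}{q_\theta}\,du,
$$
and the right side has an integrable envelope locally in $\theta$. So $I(\theta)$ is finite and continuous.

Since $\|H_{\theta'}-H_\theta\|_\infty\le\|\sqrt{p_{\theta'}}-\sqrt{p_\theta}\|_2$, inequality (5) and differentiability in quadratic mean imply that $I(\theta)$ is nonsingular. Theorem 2 supplies a $\sqrt n$-consistent initial estimator, and (F6) gives equality in (7).

**Attainment in (ii).** Theorem 1 of [SUI23] shows that their estimator is asymptotically linear with influence function $(Y-h_1(\gamma_0))/h_1'(\gamma_0)$. This is the efficient influence function in the model $Y\sim\mathrm{Bernoulli}(h_1(\gamma))$. Le Cam's third lemma gives equality in (7). ∎

## Appendix C. Technical Lemmas

**Lemma 1.** *Let $B\ge1$, let $s,\tau\in(0,B]$, and let $k:\mathbb R\to\mathbb R$ be measurable. Put*
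$$
\mathcal R=\mathbb E\left|\mathsf A_\tau k(Q)-\Phi\big(sQ/\sqrt{s^2+\tau^2}\big)\right| .
$$
*There is $b\in\mathbb R$ such that*
$$
\int_{-B}^B\min\{1,|k(q)-sq-b|\}\,dq\le C\,\mathcal R/\tau^2,
$$
*where $C$ depends only on $B$.*

*Proof.* Constants in this proof depend only on $B$. Put $w(q)=k(q)-sq$ and
$$
\Psi(q,q')=\Phi\!\left(\frac{k(q)-k(q')}{\tau}\right)-\Phi\!\left(\frac{s(q-q')}{\tau}\right).
$$
Then $\mathcal R=\mathbb E\big|\mathbb E[\Psi(Q,Q')\mid Q]\big|$. The function $\Psi$ is antisymmetric and has the sign of $w(q)-w(q')$. If $|q-q'|\le2\tau$, then $|\Psi(q,q')|\ge c\min\{1,|w(q)-w(q')|/\tau\}$.

Let $E$ be a set of the form $\{w>b\}$ or $\{w\ge b\}$. By antisymmetry,
$$
\mathcal R\ge\mathbb E[\Psi(Q,Q');\,Q\in E]=\mathbb E[\Psi(Q,Q');\,Q\in E,\ Q'\notin E].
$$
The last integrand is nonnegative. Hence
$$
\mathcal R\ge c\iint\min\left\{1,\frac{w(q)-w(q')}{\tau}\right\}dq\,dq',\tag{17}
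$$
where the integral is over $q,q'\in[-B,B]$ with $q\in E$, $q'\notin E$ and $|q-q'|\le2\tau$.

Divide $[-B,B]$ into $\lceil2B/\tau\rceil$ equal cells. Their common length lies in $[2\tau/3,\tau]$. Let $b_j$ be a median of $w$ on the $j$th cell, with respect to Lebesgue measure.

Suppose that cells $i,j$ are adjacent and $b_i>b_j$. We have $w\ge b_i$ on at least half of cell $i$, and $w\le b_j$ on at least half of cell $j$. So (17) with $E=\{w>b_j\}$ gives
$$
\mathcal R\ge c_1\tau^2\min\{1,(b_i-b_j)/\tau\}.
$$
The lemma is trivial if $\mathcal R\ge c_1\tau^2$. Otherwise, adjacent medians differ by at most $C\mathcal R/\tau$. Summing over the cells shows that $b_+=\max_jb_j$ and $b_-=\min_jb_j$ satisfy $b_+-b_-\le C\mathcal R/\tau^2$.

Now take $E=\{w>b_+\}$. At least half of every cell lies outside $E$. Restricting (17) to pairs in the same cell gives
$$
\mathcal R\ge c\tau\int_{-B}^B\min\{1,(w-b_+)_+\}.
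$$
The choice $E=\{w\ge b_-\}$ gives the same bound for $(b_--w)_+$. Finally, $|w-b_+|\le(w-b_+)_++(b_--w)_++(b_+-b_-)$. Since $\tau\le B$, the lemma follows with $b=b_+$. ∎

**Lemma 2.** *Let $p>n$, and let the law of $Y$ given $X$ depend only on $U$ and $\theta$. For every estimator $\hat\gamma(\mathbf X,\mathbf Y)$, there is an estimator $\gamma^*(\mathbf Y)$ such that, for each $\theta\in\Theta$,*
$$
\mathbb E_\theta|\gamma^*-\gamma|\le\sup\mathbb E|\hat\gamma-\gamma| .
$$
*The supremum is over all $(\beta,\mu,\Sigma)$ with this value of $\theta$. If $\alpha=0$, it may be restricted to $\mu=0$.*

*Proof.* We may assume that $\hat\gamma\in[\underline\gamma,\bar\gamma]$. Let $Z\sim\mathcal N_{p-1}(0,\mathrm{Id})$ be independent of $(U,Y)$. For $b\in\mathbb R^{p-1}$ and $\epsilon>0$, put
$$
X=(Z,\ b^\top Z+\epsilon U),\qquad\beta=\epsilon^{-1}(-b,\ 1).\tag{18}
$$
Then $X$ is a nondegenerate Gaussian vector, centered if $\alpha=0$, and $X^\top\beta=U$.

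Draw $b\sim\mathcal N(0,\mathrm{Id}/(p-1))$ once for the whole sample. Given $(\mathbf Z,\mathbf U,\mathbf Y)$, the last column of $\mathbf X$ has law $\mathcal N(\epsilon\mathbf U,\Gamma)$, where $\Gamma=\mathbf Z\mathbf Z^\top/(p-1)$. This matrix is almost surely nonsingular, because $p-1\ge n$.

Let $\epsilon\to0$. By dominated convergence, the law of $(\mathbf X,\mathbf Y)$ converges in total variation to that of $(\mathbf X^0,\mathbf Y)$, where $\mathbf X^0=(\mathbf Z,\mathbf Zb)$. The matrix $\mathbf X^0$ is independent of $\mathbf Y$, and its law does not depend on $\theta$. Set $\gamma^*(\mathbf y)=\mathbb E\hat\gamma(\mathbf X^0,\mathbf y)$ and apply Jensen's inequality. ∎

**Lemma 3.** *Fix $v>0$ and a nondegenerate compact interval $\mathcal L\subset(0,1)$ such that $\theta_\lambda=(0,\sqrt{v\lambda},\sqrt{v(1-\lambda)})$ lies in $\Theta$ for all $\lambda\in\mathcal L$. There is $c_*>0$ such that, for all sufficiently large $\omega$, the link $g_\omega$ satisfies (B1), (B2), $\Delta(g_\omega)\ge c/\omega$, and*
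$$
\chi^2(P_{\theta_\lambda}\,\|\,P_{\theta_{\lambda'}})\le\exp(-c_*\omega^2)\,(\lambda-\lambda')^2,\qquad\lambda,\lambda'\in\mathcal L .
$$

*Proof.* Conditions (B1) and (B2) follow from $1/2\le g_\omega'\le3/2$. The second difference with step $\pi/\omega$ annihilates affine functions and multiplies $\sin(\omega x)$ by $-4$. Hence, for $\omega\ge2\pi$,
$$
\Delta(g_\omega)\ge\frac1{2\omega}\int_{-R/2}^{R/2}|\sin(\omega x)|\,dx\ge\frac c\omega .
$$

Put $V=U+\sigma e$ and $\Xi=\omega U\bmod2\pi$. Then $Y=V+\sin(\Xi)/(2\omega)$, so it suffices to bound the divergence for the pair $(V,\Xi)$. For every $\lambda$, the variable $V$ has law $\mathcal N(0,v)$. Given $V$, the index $U$ has law $\mathcal N(\lambda V,v\lambda(1-\lambda))$. So the conditional density of $\Xi$ with respect to the uniform law is
$$
f_\lambda(\Xi\mid V)=1+2\sum_{j\ge1}\exp\left(-\tfrac12j^2\omega^2v\lambda(1-\lambda)\right)\cos\{j(\Xi-\omega\lambda V)\}.
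$$
For large $\omega$, uniformly over $\lambda\in\mathcal L$, we have $f_\lambda\ge1/2$ and $|\partial_\lambda f_\lambda|\le(1+|V|)\exp(-c\omega^2)$. The divergence is therefore at most $2\,\mathbb E(1+|V|)^2\exp(-2c\omega^2)(\lambda-\lambda')^2$, which proves the claim. ∎
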